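# Safe active learning in high dimensions: When the seed set reveals whether to be active

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uncertainty sampling saves labels on some high-dimensional datasets and wastes them on others. We show that an arbitrarily small fraction of a large budget suffices to tell these cases apart. For ridge-regularized logistic regression, we construct a query strategy whose test error is, with overwhelming probability, at most that of uniform sampling with the same budget. This holds for every data distribution. In high dimensions, the strategy also nearly matches the best smooth sampling rule for the data at hand. These rules include softmax uncertainty sampling with retraining after every label. Along the way, we prove that retraining only once every $b$ of $n$ labels changes the expected smoothed test error by $O(\sqrt{b/n})$.

**Keywords:** active learning, uncertainty sampling, logistic regression, distribution-free guarantees

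## 1. Introduction

A practitioner with a small labeling budget must choose a sampling strategy before seeing how it performs. Ţifrea, Clarysse and Yang (2022) show that this choice is risky in high dimensions. Uncertainty sampling can be worse than uniform sampling, and the budget at which it starts to pay off varies between datasets. They ask for a strategy that outperforms uniform sampling in this regime.

One can tune a strategy to a particular data model, but this gives no protection when the model is wrong. One can also run several strategies and keep the best, but each then receives only part of the budget. Small trial runs seem useless: with far fewer labels than dimensions, every classifier may be at chance level.

We prove that a small uniform seed set nevertheless suffices to forecast the error that a fully sequential strategy will reach at the full budget. We assume no model for the covariates or the labels. The forecasts yield a strategy that is *safe*, since it does not lose to uniform sampling, and *competitive*, since it nearly matches the best smooth rule chosen in hindsight.

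## 2. Theoretical analysis of safe sampling for high-dimensional data

**Prediction task and training data.** The pool consists of $N$ i.i.d. pairs $(x_i,y_i)$ from an arbitrary distribution $\mathbb P$ on $\mathbb R^d\times\{\pm1\}$. The learner sees the covariates, which form the rows of $X$, and may query $n$ labels. Throughout, $\kappa\ge2$ is an arbitrary constant and $2n\le N\le\kappa n$. On a labeled set $S\subseteq[N]$ we train

$$\hat\theta(S)=\arg\min_\theta\sum_{i\in S}\ell(y_ix_i^\top\theta)+\tfrac12\|\theta\|^2,\qquad \ell(z)=\log(1+e^{-z}).$$

Rescaling the covariates gives any other ridge parameter. The test error is $\mathrm{Err}(\theta)=\mathbb P(yx^\top\theta\le0)$.

**Collecting the training set via smooth rules.** A *rule* $\pi$ is a sequence of measurable weights $\phi_k(x,u)\in[1,\kappa]$, $0\le k<n$. Their first two derivatives in $u$ are bounded by $\kappa$, and $\sum_k\|\phi_{k+1}-\phi_k\|_\infty\le\kappa$. Starting from $S_0=\emptyset$, step $k$ queries $i\notin S_k$ with probability

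$$p_{k,i}(S_k)\ \propto\ \phi_k\big(x_i,\,x_i^\top\hat\theta(S_k)\big)$$

and sets $S_{k+1}=S_k\cup\{i\}$. A rule is *score-only* if its weights ignore $x$.

Uniform sampling is $\phi_k=1$. Softmax uncertainty sampling at any fixed temperature is $\phi_k=\exp(\beta/\cosh^2(u/2))$. Other rules prefer confident points, use fixed representativeness scores, or switch between such behaviors.

**The high-dimensional regime.** Let $K=XX^\top$ and $\mathcal G=\{\|K\|\le\kappa\}$, where matrix norms are operator norms. This event can be checked without labels. If $\sqrt d\,x$ has bounded sub-Gaussian norm, then $\|K\|=O(1+N/d)$ with high probability (Vershynin, 2010). Thus $\mathcal G$ is a distribution-free form of $n=O(d)$.

**Main results.** Formal statements and proofs are in Appendix C.

**Theorem 1 (informal)** *There is a strategy that queries exactly $n$ labels such that, for every $\mathbb P$ and with probability $1-e^{-c\sqrt n}$:*

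1. *its test error is at most that of **uniform sampling**;*
2. *on $\mathcal G$, its test error exceeds that of the **best rule** by at most $\epsilon$, plus the mass of arbitrarily thin bands around the decision boundaries.*

*The best rule is taken over all score-only rules and any $e^{cn}$ further rules fixed in advance.*

The first claim has no slack in the error or the budget. By the second, the strategy strictly improves on uniform sampling whenever some rule does so by a clear gap. Corollary 5 shows that this happens in the truncated Gaussian mixture of Ţifrea et al.

**Theorem 2 (informal)** *On $\mathcal G$, the smoothed test error of any rule fluctuates by $O(n^{-1/2})$. Retraining only once every $b$ queries changes its mean by $O(\sqrt{b/n})$.*

The natural coupling argument does not prove Theorem 2. If two runs differ in $k$ points, their next queries can differ with probability of order $\sqrt{k/n}$, so one discrepancy may grow into order $n$. We instead bound the joint influence of all points on the *expected* final error. The randomness of each query offsets the feedback from retraining.

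Theorem 2 reduces a sequential rule to boundedly many rounds. These can be computed from the label vector by boundedly many matrix products and coordinatewise nonlinearities. The seed set gives a very noisy copy of the whole label vector, and we show how to remove the bias that this noise causes in any such computation. Averaging over validation points then removes the variance.

## 3. Conclusions

In high dimensions, choosing the right smooth sampling rule costs a vanishing fraction of the budget, and the choice can be made without risking a loss to passive learning.

The theorems do not cover the greedy arg-max rule or the unregularized max-margin classifier. Theorem 1 is also asymptotic: our proof needs an enormous $n$, and we make no claim about running time. Finding a practical forecaster remains open.

## Appendix A. Related work

**Prior analyses of uncertainty sampling.** Ţifrea et al. (2022, 2023) analyze oracle and two-stage sampling on truncated Gaussian mixtures, and treat the sequential algorithm heuristically. Cui et al. (2020), Cui and Lu (2026) and Cui et al. (2026) study sharp asymptotics in Gaussian models. Chen and Krause (2013) compare batch and sequential policies up to constant factors under adaptive submodularity. Kirsch et al. (2023) advocate softmax acquisition.

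**Safe strategies and strategy selection.** Importance weighting (Beygelzimer et al., 2009) matches passive generalization *bounds* up to a constant factor in labels. Activized learning (Hanneke, 2012) improves on passive learning for a fixed VC class in the realizable case, as the error tends to zero. Baram et al. (2004), Hacohen and Weinshall (2023) and Bae et al. (2025) give practical methods that adapt the strategy to the data or budget. We know of no earlier distribution-free guarantee against the actual error of uniform sampling at equal budgets $n=O(d)$ that is also competitive with active rules.

**Estimating performance from few labels.** Kong and Valiant (2018) estimate the error of the best linear predictor from $o(d)$ labels, assuming a Gaussian logistic model for classification. Blum and Hu (2018) treat nearest neighbors. Both concern passive learning.

**Techniques.** Lemma C.2 is a discrete gradient estimate in the spirit of Bakry and Émery (1985). Lemma C.4 uses a classical device of functional estimation: expand around a pilot estimate and estimate the Taylor terms without bias (see Nemirovski, 2000). We iterate it by a Mittag-Leffler argument. Lemma C.3 uses the sampling keys of Efraimidis and Spirakis (2006).

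## Appendix B. Pseudocode for safe sampling

Fix $\epsilon,\tau>0$. Choose smooth $\rho^\pm:\mathbb R\to[0,1]$ with $\rho^-(z)\le\mathbb 1[z\le0]\le\rho^+(z)$, with equality for $|z|>\tau$. For a rule $\pi$, define

$$R^\pm(\pi)=\mathbb E\Big[\int\rho^\pm\big(yx^\top\hat\theta(S_n)\big)\,d\mathbb P\ \Big|\ \text{labeled pool}\Big].$$

Appendix C.4 constructs the seed size $q$, the finite family $\Pi_0$ and the forecasts $\hat R^\pm$.

**Algorithm 1: Safe sampling**

1. Order the pool uniformly at random and query the first $q$ points.
2. If $\|K\|\le\kappa$, compute $\hat\pi=\arg\min_{\pi\in\Pi_0}\hat R^+(\pi)$.
3. If, in addition, $\hat R^+(\hat\pi)<\hat R^-(\mathrm{unif})-\epsilon/2$, follow $\hat\pi$ for steps $q,\dots,n-1$.
4. In all other cases, query the next $n-q$ points in the random order.
5. Return $\hat\theta_{\rm safe}$, trained on all $n$ labels.

We write $\hat\theta_{\rm unif}$ for the classifier trained on the first $n$ points in the same order.

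## Appendix C. Theorems 1 and 2 formal

### C.1 Formal statements

Given the labeled pool, let $\overline{\mathrm{Err}}(\pi)$ be the expected test error of $\hat\theta(S_n)$ under $\pi$. Let $\omega(\pi)$ be the expected $\mathbb P$-mass of the band $\{|x^\top\hat\theta(S_n)|\le\tau\}$.

**Theorem 3** *For all $\kappa,\epsilon,\tau$ there are $c,n_0>0$ such that the following holds for $n\ge n_0$ and every $d$. Let $\Pi$ consist of all score-only rules and at most $e^{cn}$ further rules. Algorithm 1 uses $q\le\epsilon n$ and, for every $\mathbb P$, with probability at least $1-e^{-c\sqrt n}$:*

1. $\mathrm{Err}(\hat\theta_{\rm safe})\le\mathrm{Err}(\hat\theta_{\rm unif})$;
2. *if $\mathcal G$ holds, then for all $\pi\in\Pi$,*
$$\mathrm{Err}(\hat\theta_{\rm safe})\le\overline{\mathrm{Err}}(\pi)+\omega(\pi)+\omega(\mathrm{unif})+\epsilon.$$

Let $1\le b\le n$ and $T\subseteq[N]$ with $|T|\le n/2$. The *$(b,T)$-batched version* of a rule never queries $T$. It samples without replacement and recomputes its weights only at steps $0,b,2b,\dots$.

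**Theorem 4** *Fix any labeled pool with $\|K\|\le\kappa$, a distribution $Q$ with $n\int xx^\top dQ\preceq\kappa I$, and a function $\rho$ with bounded first and second derivatives. Put $F(S)=\int\rho(yx^\top\hat\theta(S))\,dQ$. There is $C=C(\kappa,\rho)$ such that, for every rule:*

*(a) its $(b,T)$-batched version $S'_n$ satisfies $|\mathbb EF(S'_n)-\mathbb EF(S_n)|\le C\sqrt{(b+|T|)/n}$;*

*(b) if the rule is started at step $q\ge0$ from any set of $q$ points, its final set $S''_n$ satisfies, for all $t>0$,*
$$\Pr\Big(|F(S''_n)-\mathbb EF(S_n)|>C\sqrt{q/n}+t/\sqrt n\Big)\le2e^{-t/C}.$$

**Corollary 5** *Consider the truncated Gaussian mixture of Ţifrea et al. with any fixed ratio $\mu/\sigma$, covariates divided by $\sqrt d$, and $N=2n$. There are constants $d/n>1$, $\sigma,\kappa,\epsilon,\tau$ and $c_1>0$ such that $\mathrm{Err}(\hat\theta_{\rm safe})\le\mathrm{Err}(\hat\theta_{\rm unif})-c_1$ with probability tending to one.*

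### C.2 Lemma statements

Lemmas C.1–C.3 assume $\|K\|\le\kappa$. In the first two, $C$ depends only on $\kappa$. For a set function $F$, let $DF(S)$ be the vector with entries $F(S\cup\{j\})-F(S)$.

**Lemma C.1 (Joint influence on the classifier)** *For all $S,S'$ we have $\|\hat\theta(S)-\hat\theta(S')\|\le\sqrt{\kappa|S\triangle S'|}$. The matrix $\Delta$ with columns $\hat\theta(S\cup\{j\})-\hat\theta(S)$, $j\in[N]$, satisfies $\|\Delta\|\le C$.*

**Lemma C.2 (Joint influence on the final outcome)** *Suppose $\|DF(S)\|\le\Gamma$ for all $S$. Define $V_n=F$ and $V_k(S)=\sum_ip_{k,i}(S)V_{k+1}(S\cup\{i\})$ for $|S|\le k+1$. Then $\|DV_k(S)\|\le C\Gamma$ whenever $|S|\le k\le n$.*

A *network of size $s$* computes vectors $z_0=y,z_1,\dots,z_s\in\mathbb R^N$ and outputs $z_s$. Each $z_r$ is obtained by one of two gates:

- a linear gate $z_r=Az_{r'}$, with $r'<r$ and $\|A\|\le s$;
- a coordinatewise gate $z_{r,i}=\psi_i(z_{0,i},\dots,z_{r-1,i})$, with every $\psi_i$ being $s$-Lipschitz.

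**Lemma C.3 (Batched rules are networks)** *Fix $\eta>0$, a bounded Lipschitz $\rho$, and a bound on $n/b$. There is $s$ such that, for large $n$, the following holds for every batched rule. It can be run using label-independent randomness $\xi$, and there is a network of size $s$, built from $X$, the rule and $\xi$, whose output $z_\xi$ satisfies*
$$\mathbb E_\xi\big\|z_\xi(y)-\big(\rho(y_ix_i^\top\hat\theta(S'_n))\big)_{i\le N}\big\|\le\eta\sqrt N\qquad\text{for all }y\in\{\pm1\}^N.$$

**Lemma C.4 (Networks from noisy inputs)** *For all $s$, $\eta>0$ and $t\in\mathbb N$ there is $L$, independent of $N$, with the following property. For every network of size $s$ with output $z$, there is an $L$-Lipschitz $f:\mathbb R^N\to\mathbb R^N$ with*
$$\|\mathbb Ef(y+\sqrt t\,g)-z(y)\|\le\eta\sqrt N\quad\text{for all }y,\qquad g\sim\mathcal N(0,I_N).$$

Both constructions are explicit, and hence measurable in $\xi$.

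### C.3 Proof of Theorem 4

As a function of $\theta$, the integral defining $F$ has gradient of norm $O(n^{-1/2})$ and Hessian of norm $O(1/n)$. Taylor's theorem and Lemma C.1 give
$$\|DF(S)\|\le C\|\Delta\|/\sqrt n+C\sqrt N/n\le C/\sqrt n.$$
By Lemma C.2, the same bound holds for all $DV_k$.

**Comparing two processes.** Let $S'_k$ be any process that starts from $\emptyset$ and adds one new point at each step, with conditional law $p'_k$. Telescoping $V_k(S'_k)$ gives
$$|\mathbb EF(S'_n)-\mathbb EF(S_n)|=\Big|\sum_k\mathbb E\langle p'_k-p_k(S'_k),DV_{k+1}(S'_k)\rangle\Big|\le\frac C{\sqrt n}\sum_k\mathbb E\|p'_k-p_k(S'_k)\|.\tag{1}$$

Let $v,v'\in[0,\kappa]^N$ be weight vectors with sums $Z,Z'\ge n/2$. Their normalizations $p,p'$ satisfy
$$p'-p=\frac1{Z'}(I-p\mathbf 1^\top)(v'-v),\qquad\|I-p\mathbf 1^\top\|\le C.\tag{2}$$

**Part (a).** Let $k_0$ be the first step of the batch containing $k$. By Lemma C.1, the batched and the current weights differ in norm by at most
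$$\kappa\sqrt{|T|}+\kappa^2\sqrt b+\sqrt N\,\|\phi_k-\phi_{k_0}\|_\infty.$$
Since $\sum_k\|\phi_k-\phi_{k_0}\|_\infty\le\kappa b$, the claim follows from (1) and (2).

**Part (b).** Apply (1) to the process that queries the given $q$ points in random order and then follows the rule. Only steps $k<q$ contribute, each at most $(q-k)^{-1/2}+Cn^{-1/2}$. Hence the two means differ by at most $C\sqrt{q/n}$.

For $k\ge q$, $V_k(S''_k)$ is a martingale with increments at most $C/\sqrt n$. Since $p_{k,i}\le C/n$, each increment has conditional variance at most $C/n^2$. Freedman's inequality bounds the probability of a deviation $r$ by $2\exp(-r^2/(2v+2ar/3))$, where $a$ bounds the increments and $v$ bounds the total conditional variance. Take $r=t/\sqrt n$, $a=C/\sqrt n$ and $v=C/n$. ∎

### C.4 Proof of Theorem 3

Put $\epsilon'=\epsilon/8$. Both claims are trivial outside $\mathcal G$. We may therefore assume $\Pr(\mathcal G)\ge e^{-\sqrt n}$, and we only bound failures that occur within $\mathcal G$.

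**The test distribution.** Let $Q$ be the law of $(x_1,y_1)$ given $\mathcal G$. By exchangeability, $N\int xx^\top dQ\preceq\kappa I$. Superadditivity of relative entropy gives
$$N\,\mathrm{KL}(Q\|\mathbb P)\le\log(1/\Pr(\mathcal G))\le\sqrt n.$$
By Pinsker's inequality, $\mathrm{TV}(Q,\mathbb P)\le n^{-1/4}$. Thus Theorem 4 and (1) apply to the $\rho^\pm$-risks under $\mathbb P$, up to an additive $2n^{-1/4}$.

**A finite family.** Suppose two score-only rules agree within $\eta$ for all $|u|\le1/\eta$, at all steps that are multiples of $\lceil\eta n\rceil$. By Lemma C.1, at most $\kappa^2\eta^2n$ scores exceed $1/\eta$ in absolute value. By (1), (2) and the bound on the variation in $k$, their values of $R^+$ differ by at most $C\eta+o(1)$.

The Arzelà–Ascoli theorem therefore gives a set of representatives whose size does not depend on $n$. Add the uniform rule and the further rules of $\Pi$ to obtain $\Pi_0$. Then
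$$\min_{\Pi_0}R^+\le\inf_\Pi R^++\epsilon'.\tag{3}$$

**Reduction to a network.** Take $q=b=\lfloor\delta n\rfloor$, and let $T$ consist of the last $q$ indices of $[N]$. Choose the constant $\delta\le\min(\epsilon,1/2)$ so that $C\sqrt{2\delta}\le\epsilon'/4$ in Theorem 4. Fix $\pi\in\Pi_0$ and a sign $\pm$.

By Theorem 4(a), $R^\pm(\pi)$ is within $\epsilon'/4+o(1)$ of the expected $\rho^\pm$-risk of the $(b,T)$-batched rule. That rule does not depend on the data in $T$. By Hoeffding's inequality, except with probability $2e^{-\Omega(n)}$, its expected risk is within $\epsilon'/8$ of
$$A=\frac1q\sum_{i\in T}\mathbb E_\xi\,\rho^\pm\big(y_ix_i^\top\hat\theta(S'_n)\big).$$

Fix an integer $t\ge(4\kappa/\delta)^2$. Apply Lemmas C.3 and C.4 with $\eta$ small in terms of $\delta,\kappa,\epsilon'$. We obtain $L$-Lipschitz maps $f_\xi$ that do not depend on the labels. Define
$$\hat R^\pm(\pi)=\frac1q\sum_{i\in T}\mathbb E_\xi f_{\xi,i}(Y),\qquad Y\sim\mathcal N(y,tI_N).$$
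Its mean over $Y$ is within $2\eta\sqrt{N/q}\le\epsilon'/8$ of $A$. It is $L/\sqrt q$-Lipschitz in $Y$. By Gaussian concentration, it is within $\epsilon'/8$ of its mean except with probability $2e^{-\Omega(n)}$. For small $c$, a union bound gives
$$|\hat R^\pm(\pi)-R^\pm(\pi)|\le\epsilon'\quad\text{for all }\pi\in\Pi_0,\tag{4}$$
except with probability $e^{-\Omega(n)}$.

**Seed set.** It remains to generate $Y$ from the seed labels. Write $\mathcal N(\pm1,t)=(1-\lambda)\nu_0+\lambda\nu_{\pm1}$, where $\lambda\le t^{-1/2}$ is the total variation distance between these two Gaussians.

Draw $q'\sim\mathrm{Bin}(N,\lambda)$. The first $q'$ points of the random order form a set that contains each point independently with probability $\lambda$. Draw $Y_i\sim\nu_{y_i}$ on this set and $Y_i\sim\nu_0$ elsewhere. Then $Y$ has the required law. Since $\mathbb Eq'\le q/2$, only seed labels are used, except with probability $e^{-q/6}$.

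**The decision.** Apply Theorem 4(b) to the uniform run. Apply it also to the run that follows $\hat\pi$, conditionally on the pool, the seed set and $Y$. Except with probability $e^{-\Omega(\sqrt n)}$, the $\rho^\pm$-risks of these runs are within $\epsilon'$ of $R^\pm(\mathrm{unif})$ and $R^\pm(\hat\pi)$ respectively.

If the algorithm switches to $\hat\pi$, then by (4),
$$\mathrm{Err}(\hat\theta_{\rm safe})\le\hat R^+(\hat\pi)+2\epsilon'<\hat R^-(\mathrm{unif})-2\epsilon'\le\mathrm{Err}(\hat\theta_{\rm unif}).$$
Otherwise $\hat\theta_{\rm safe}=\hat\theta_{\rm unif}$. Since $R^+-R^-\le\omega$, in this case
$$\mathrm{Err}(\hat\theta_{\rm safe})\le\hat R^-(\mathrm{unif})+\omega(\mathrm{unif})+2\epsilon'\le\hat R^+(\hat\pi)+\omega(\mathrm{unif})+6\epsilon'.$$
Claim 1 holds in both cases. By (3) and (4), every $\pi\in\Pi$ satisfies
$$\hat R^+(\hat\pi)\le R^+(\pi)+2\epsilon'\le\overline{\mathrm{Err}}(\pi)+\omega(\pi)+2\epsilon',$$
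which gives claim 2. ∎

### C.5 Proof of Corollary 5

Write $x=d^{-1/2}(\sigma z,\tilde x)$ and $y=\operatorname{sgn}z$. Here $\tilde x$ is standard Gaussian, $z$ is symmetric, and $|z|$ is $\mathcal N(\mu/\sigma,1)$ conditioned to be positive. For a large integer $1/\eta$, take $d=n/\eta^4$ and $\sigma^2=\eta^{-3}$. All statements below hold with probability tending to one, and implied constants depend only on $\mu/\sigma$.

The singular values of the $N\times(d-1)$ Gaussian block lie in $\sqrt{d-1}\pm2\sqrt N$ (Vershynin, 2010, Corollary 5.35). With $\mathbf z=(z_i)_{i\le N}$, this gives $K=I+\eta\,\mathbf z\mathbf z^\top/n+O(\eta^2)$.

**Scores and error.** For $|S|\le n$ we have $\hat\theta(S)=X^\top a$, where $a_i=-\mathbb 1[i\in S]\,y_i\ell'(y_i(Ka)_i)$. Let $\alpha>0$ solve $\alpha+\ell'(\alpha)=0$. The function $r\mapsto r+\ell'(r)$ has slope at least one, so
$$\|a-\alpha\,y\odot\mathbf 1_S\|\le\|(K-I)a\|=O(\eta\sqrt n).$$
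Put $m(S)=\frac1n\sum_{i\in S}|z_i|$. Uniformly in $S$, we obtain:

- The vector of unlabeled scores, divided by $\alpha\eta$, is within $O(\eta\sqrt n)$ of $(m(S)z_i)_{i\notin S}$.
- If $|S|=n$, the non-signal part of $\hat\theta(S)$ has norm $\alpha\sqrt n(1+O(\eta))$. Hence the band has mass $O(\tau/\eta^2)$ and, with $\Phi$ the normal distribution function,
$$\mathrm{Err}(\hat\theta(S))=\mathbb E\,\Phi\big(-|z|\,(m(S)+O(\eta))/\eta\big).$$

**A better rule.** Uniform sampling has $m(S_n)=\bar m+o(1)$, where $\bar m=\mathbb E|z|$. Consider the rule that is uniform for $(1-\delta)n$ steps and then uses the weight $\varphi(u/(\alpha\eta))$, with $\varphi(r)=2-e^{-r^2}$.

In the second phase, $m(S_k)=\bar m+O(\sqrt\delta)$, and the unlabeled set differs from a uniformly random one in at most $\delta n$ points. By Cauchy–Schwarz, the conditional mean of $|z_i|$ for the next query is
$$\frac{\mathbb E[|z|\varphi(\bar mz)]}{\mathbb E\varphi(\bar mz)}+O(\sqrt\delta+\eta).$$
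The ratio equals $\bar m+2c_0$ with $c_0>0$, because $\varphi(\bar m z)$ is strictly increasing in $|z|$.

Choose $\delta$ small and then $\eta\ll c_0\delta$. The conditional second moments of $|z_i|$ are bounded, so $m(S_n)\ge\bar m+c_0\delta-o(1)$. This rule therefore beats uniform sampling by a constant. Choose $\kappa$ large enough to admit it, take $\epsilon,\tau$ small, and apply Theorem 3. ∎

## Appendix D. Proofs of Lemmas

### D.1 Proof of Lemma C.1

Replace $x_i$ by $y_ix_i$, which preserves $\|X\|\le\sqrt\kappa$. The first three derivatives of $\ell$ are bounded by one. The training objective $G_S$ is $1$-strongly convex and $(1+\kappa)$-smooth. Hence
$$\|\hat\theta(S)-\hat\theta(S')\|\le\|\nabla G_S(\hat\theta(S'))\|=\|X^\top v\|$$
for some $v\in[-1,1]^N$ supported on $S\triangle S'$. This proves the first claim.

For the second, expand
$$\Psi(\delta):=\nabla G_S(\hat\theta(S)+\delta)=H\delta+X^\top r(X\delta),$$
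where $I\preceq H\preceq(1+\kappa)I$ and $|r(v)_i|\le v_i^2$. We apply $\Psi$ and $r$ to matrices column by column. The optimality conditions read $\Psi(\Delta)=A$, where $A=X^\top\operatorname{diag}(a)$ for some $a\in[-1,1]^N$.

Let $|J|_c$ denote the largest column norm of a matrix $J$. The operator norm is at most the geometric mean of the largest absolute row and column sums, so
$$\|(J_{ij}^2)_{i,j}\|\le\|J\|\,|J|_c.\tag{5}$$

Run gradient descent on all columns: $\Delta_0=0$ and $\Delta_{t+1}=\Delta_t-\gamma(\Psi(\Delta_t)-A)$, with $\gamma=1/(1+\kappa)$. Then $|\Delta-\Delta_t|_c\le(1-\gamma)^t\sqrt\kappa$ and $|\Delta_t|_c\le2\sqrt\kappa$. By (5), $\|\Delta_{t+1}\|\le C(1+\|\Delta_t\|)$. Thus $\|\Delta_t\|$ is bounded in terms of $t$ and $\kappa$.

Entrywise, $|r(X\Delta)|\le2(X\Delta_t)^2+2(X(\Delta-\Delta_t))^2$. Insert this in $\Delta=H^{-1}(A-X^\top r(X\Delta))$ and use (5) to get
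$$\|\Delta\|\le C_{t,\kappa}+2\kappa^2(1-\gamma)^t\|\Delta\|.$$
Choose $t$ so that the last coefficient is at most $1/2$. ∎

### D.2 Proof of Lemma C.2

Fix $|S|\le k<n$ and write $p=p_k(S)$. All indices range over $[N]\setminus S$, where $1/(Cn)\le p_i\le C/n$.

**Part 1: the response of the sampling probabilities.** Let $B_{ij}=p_{k,i}(S\cup\{j\})-p_i$, and let $W_{ij}$ be the corresponding change in the unnormalized weights. Put $J=X\Delta$ and $u=X\hat\theta(S)$. For $i\ne j$,
$$W_{ij}=\partial_u\phi_k(x_i,u_i)J_{ij}+O(J_{ij}^2).$$
The diagonals of $W$ and $J$ are bounded. Lemma C.1 and (5) give $\|W\|\le C$. By (2), $B=(I-p\mathbf 1^\top)W\operatorname{diag}(1/Z_j)$ with all $Z_j\ge n$. Hence $\|B\|\le C/n$. Every column of $B$ sums to zero.

**Part 2: one backward step.** Let $\Gamma_k=\max_{|S|\le k}\|DV_k(S)\|$. Put
$$g=DV_{k+1}(S),\qquad h_{ij}=DV_{k+1}(S\cup\{i\})_j.$$
Let $\bar h_j$ and $\sigma_j^2$ be the mean and variance of $h_{ij}$ when $i\sim p$. Then
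$$\|\bar h\|^2+\|\sigma\|^2=\sum_ip_i\sum_jh_{ij}^2\le\Gamma_{k+1}^2.$$

We have $V_{k+1}(S\cup\{i,j\})=V_{k+1}(S)+g_i+h_{ij}$. Since the columns of $B$ sum to zero,
$$DV_k(S)_j=\bar h_j+\sum_iB_{ij}V_{k+1}(S\cup\{i,j\})=\bar h_j+\sum_iB_{ij}(h_{ij}-\bar h_j)+(B^\top g)_j.$$
The middle term is at most $(\sum_iB_{ij}^2/p_i)^{1/2}\sigma_j\le\sqrt{C/n}\,\sigma_j$ in absolute value. By Cauchy–Schwarz,
$$\|DV_k(S)\|\le\|\bar h\|+\sqrt{C/n}\,\|\sigma\|+\frac Cn\Gamma_{k+1}\le\Big(\sqrt{1+C/n}+\frac Cn\Big)\Gamma_{k+1}.$$
Thus $\Gamma_k\le(1+2C/n)\Gamma_{k+1}$, and so $\Gamma_k\le e^{2C}\Gamma$. ∎

### D.3 Proof of Lemma C.3

Call a vector depending on $(y,\xi)$ *simulable* if, for every $\eta$, it has a network approximation as in the lemma, with size independent of $n$, $X$ and the rule. Gates with bounded constants preserve simulability. A vector that simulable vectors approximate arbitrarily well in the same sense is also simulable. Gates defined only for discrete values of some arguments are extended with the same Lipschitz constant.

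We show by induction over batches that the indicator $w$ of the labeled set and the scores $u=X\hat\theta$ are simulable. One final gate then computes $\rho(y_iu_i)$.

**Training.** Suppose $w$ is simulable. Gradient descent from zero with $\gamma=1/(1+\kappa)$ produces the scores
$$u_{t+1}=(1-\gamma)u_t-\gamma K\big(w\odot y\odot\ell'(y\odot u_t)\big).$$
Each $u_t$ is simulable and $\|u_t-u\|\le\kappa(1-\gamma)^t\sqrt n$. Hence $u$ is simulable.

**Selection.** Draw fresh uniform variables $\xi_i\in[0,1]$. Give each available point the key $\zeta_i=1+\xi_i^{1/\phi(x_i,u_i)}$, and give all other points the key $0$. The variables $-\log(\xi_i)/\phi(x_i,u_i)$ are independent exponentials with rates $\phi(x_i,u_i)$. Therefore the $b$ largest keys have the law of the next batch, where $b$ denotes its size.

The vector $\zeta$ is a coordinatewise Lipschitz function of $(w,u)$. Given the past, the available keys are independent with densities at most $\kappa$.

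Let $e$ be the indicator of the batch, and let $[\cdot]$ denote clipping to $[0,1]$. For $\eta<1/2$ and integers $0\le k\le2/\eta$, put
$$\chi_{k,i}=[\zeta_i/\eta-k],\qquad\bar\chi_k=\frac1N\sum_j\chi_{k,j},\qquad\hat e_i=\max_k\min\big\{\chi_{k,i},\,[(b/N-\bar\chi_k)/\eta]\big\}.$$
Averaging is a linear gate, so $\hat e$ is simulable. It has two properties.

- If $\hat e_i>0$, then for some $k$ we have $\zeta_i>k\eta$, while fewer than $b$ keys reach $(k+1)\eta$. So the $b$-th largest key is below $\zeta_i+\eta$.
- If $i$ is available and at most $b-\eta N$ keys exceed $\zeta_i-2\eta$, then $\hat e_i=1$. To see this, take $k$ with $(k+1)\eta\le\zeta_i<(k+2)\eta$.

Let $M$ be the largest number of available keys in an interval of length $2\eta$. The two properties give $\|\hat e-e\|^2\le2M+\eta N+1$. Counting close pairs gives $\mathbb EM^2\le N+4\kappa\eta N^2$. Since $\eta$ is arbitrary, $e$ is simulable, and so is $w+e$. ∎

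### D.4 Proof of Lemma C.4

Let $Ph(y)=\mathbb Eh(y+g)$, and let $L$ be a nondecreasing sequence. A map $f:\mathbb R^N\to\mathbb R^{N\times p}$ has *profile* $L$ if there are maps $f^0=f,f^1,f^2,\dots$ with
$$Pf^{t+1}=f^t,\qquad\mathrm{Lip}(f^t)\le L(t),$$
using the Frobenius norm. In that case $\mathbb Ef^t(y+\sqrt t\,g)=f(y)$. It suffices to approximate the network output by a map whose profile depends only on $s$ and $\eta$.

The identity has profile $1$, and linear gates and concatenation preserve the existence of a profile. The difficulty lies in coordinatewise gates.

A *layer of type* $(p,A,L)$ is a map $h_i=\psi_i(f_i)$. Here $f$ has profile $L$ and rows $f_i\in\mathbb R^p$, and the first two derivatives of each $\psi_i$ are bounded by $A$. We use the norm
$$\|h\|_*=\sup_{i,y}|h_i(y)|+\mathrm{Lip}(h),$$
which neither $P$ nor averaging increases.

We need one estimate. Let $Z(y)$ be a random $\Lambda$-Lipschitz map with rows $Z_i$. Let $\chi_i\in C^1$ satisfy $\mathbb E(|\chi_i|+\|\nabla\chi_i\|)^2(Z_i(y))\le\beta^2$ for all $i,y$. Then
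$$\big\|(\mathbb E\chi_i(Z_i))_i\big\|_*\le\beta(1+\Lambda).\tag{6}$$
Indeed, along a segment in $y$, Cauchy–Schwarz bounds the change of coordinate $i$ by $\beta(\mathbb E\int_0^1\|\dot Z_i\|^2)^{1/2}$. Square and sum over $i$.

**Part 1: removing one unit of noise.** *For every type and $\eta>0$ there is a second type, independent of $N$, with the following property. Every layer $h$ of the first type satisfies $\|P\tilde h-h\|_*\le\eta$ for some average $\tilde h$ of layers of the second type.*

*Smoothing.* Convolve each $\psi_i$ with a narrow Schwartz probability density whose Fourier transform has compact support. By (6), this changes $h$ by at most $\eta/3$. Bernstein's inequality says that a directional derivative of a bounded function with spectrum in a ball of radius $\Omega$ is bounded by $\Omega$ times its supremum. Applying it repeatedly to the first derivatives gives $\|\nabla^k\psi_i\|\le B^k$ for all $k\ge1$. Here $B\ge1$ depends only on the type and $\eta$.

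*Expansion around a pilot.* Let $\mathcal T_i(a,v)=\sum_{k\le m}\nabla^k\psi_i(a)[v,\dots,v]/k!$. The remainder $r_i(a,v)=\psi_i(a+v)-\mathcal T_i(a,v)$ satisfies
$$|r_i|+\|\nabla r_i\|\le3B\sum_{k\ge m}\frac{(B\|v\|)^k}{k!}\le3B\,2^{-m}e^{2B\|v\|}.$$
Let $U_0=f^2(y+\sqrt2\,g_0)$. Every entry of $f(y)-U_0$ is centered and $\sqrt2L(2)$-Lipschitz in the Gaussian $g_0$. It is therefore sub-Gaussian, uniformly in $i,y,N,m$. Apply (6) to $Z=(U_0,f-U_0)$. For a large constant $m$,
$$\|h-\mathbb E\,\mathcal T(U_0,f-U_0)\|_*\le\eta/3.$$

*Unbiased Taylor terms.* Let $U_l=f^{2m}(y+\sqrt{2m}\,g_l)$ for $1\le l\le m$, with all $g_l$ independent. Each has mean $f(y)$. Define
$$\psi_i^\circ(a_0,\dots,a_m)=\sum_{k\le m}\frac1{k!}\nabla^k\psi_i(a_0)[a_1-a_0,\dots,a_k-a_0].$$
By multilinearity, $\mathbb E[\psi^\circ(U_0,\dots,U_m)\mid U_0]=\mathcal T(U_0,f-U_0)$.

*Clipping.* Obtain $\tilde\psi_i$ from $\psi_i^\circ$ by clipping every entry of every $a_l-a_0$. Use a smooth $1$-Lipschitz function that is the identity on $[-R,R]$ and is constant on each side outside $[-R-1,R+1]$. The first two derivatives of $\tilde\psi_i$ are then bounded.

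Put $W=\max_l\|a_l-a_0\|$. The difference $\tilde\psi_i-\psi_i^\circ$ and its gradient are bounded by $C(1+W)^m\mathbb 1[W\ge R]$, with $C$ independent of $R$. At $(U_{0,i},\dots,U_{m,i})$, the variable $W$ is uniformly sub-Gaussian. By (6), for a large constant $R$, clipping changes the expectation by at most $\eta/3$ in $\|\cdot\|_*$.

*Merging the noises.* The vector $g=g_0/\sqrt2+\sum_{l=1}^mg_l/\sqrt{2m}$ is standard Gaussian. It has covariance $I$ with each of $\sqrt2g_0,\sqrt{2m}g_1,\dots,\sqrt{2m}g_m$. These noises can therefore be written as $g+w_l$, with $(w_0,\dots,w_m)$ independent of $g$. Hence $\mathbb E\tilde\psi(U_0,\dots,U_m)=P\tilde h$, where
$$\tilde h(y)=\mathbb E_w\,\tilde\psi\big(f^2(y+w_0),f^{2m}(y+w_1),\dots,f^{2m}(y+w_m)\big).$$
For fixed $w$, the inner map has profile $(m+1)L(2m+\cdot)$. This proves Part 1.

**Part 2: removing any amount of noise.** Part 1 extends to averages of layers by averaging. Starting from a layer $h_0$, we obtain averages $h_1,h_2,\dots$ with
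$$\|Ph_{k+1}-h_k\|_*\le\eta2^{-k-1}.$$
Their types depend only on $k$, $\eta$ and the type of $h_0$.

The limits $\bar h^t=\lim_{k\to\infty}P^{k-t}h_k$ exist because consecutive differences are summable in $\|\cdot\|_*$. They satisfy $P\bar h^{t+1}=\bar h^t$ and $\|\bar h^t-h_t\|_*\le\eta$. Thus $\bar h^0$ is within $\eta$ of $h_0$ in every coordinate, and it has a profile that does not depend on $N$.

**Part 3: networks.** Process the gates in order, keeping for each $z_r$ an approximation that has a profile. Apply linear gates exactly. For a coordinatewise gate, mollify the $\psi_i$, apply them to the earlier approximations, and use Part 2.

Each gate adds an arbitrarily small multiple of $\sqrt N$ to the error. It amplifies earlier errors by a factor depending only on $s$. The final error can therefore be made at most $\eta\sqrt N$. ∎
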